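# Post-detection changepoint localization from many dependent streams: the exact optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saha and Ramdas (2026) construct distribution-free confidence sets for a changepoint after a sequential alarm, and leave open the extension to many streams. We determine how much $K$ streams can help when their exchangeability assumptions hold in each stream and the dependence between streams is unrestricted. For a weak change of $\sigma$ standard deviations in a fixed fraction of the streams, the minimax expected size is asymptotic to an explicit constant times $1/(\sigma^2\log K)$. At 95% coverage with all streams affected, the constant is about $9.15$. The gain is therefore only logarithmic in $K$, even when the streams are in fact independent. The lower bound follows from a finite-sample inequality, and the matching construction has finite-sample coverage. For fixed distributions and $K^\beta$ affected streams, bounded size is impossible. The optimal lower confidence set then has pre-change size proportional to $\log K$, with a constant given by Rényi divergences, and we attain it without knowing the distributions.

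**Keywords:** Changepoint localization, post-detection inference, arbitrary dependence, minimax lower bounds.

## 1 Introduction

Suppose that $K$ sensors are monitored together. Sensor $j$ produces observations in a measurable space $\mathcal X$. At an unknown time $T$, the sensors in an unknown set $\mathcal S$ change:

$$X^j_1,\dots,X^j_{T-1}\sim F_0,\qquad X^j_T,X^j_{T+1},\dots\sim\begin{cases}F_1,&j\in\mathcal S,\\F_0,&j\notin\mathcal S.\end{cases}\tag{1}$$

A detector raises an alarm at a stopping time $\tau$. From the data seen by then, we want a set $\mathcal C\subseteq\{2,\dots,\tau\}$ with

$$\mathbb P(T\in\mathcal C\mid\tau\ge T)\ge1-\alpha.\tag{2}$$

For $K=1$, Saha and Ramdas (2026) obtain (2) from exchangeability on each side of $T$, without even assuming that the two sides are independent. Under conditions on the detection delay, their sets have bounded expected size. They close by proposing the multi-stream problem.

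If the observation vectors are exchangeable, their method applies to $\mathcal X^K$ and pools the streams. But joint exchangeability fails when sensors receive common noise with different lags, or when their correlation drifts. Each stream may still satisfy the assumptions on its own. We ask how small $\mathcal C$ can be if this is all that its coverage may rely on.

For a weak change of size $\sigma$ in all streams, we show that the optimal expected size is

$$\frac{(4-2\alpha)\,(\operatorname{artanh}u-u)^2+o(1)}{\sigma^2\log K},\qquad u=\sqrt{\frac{1-\alpha}{1-\alpha/2}}.$$

For example, take $K=\sigma^{-2}$. The pooled change is then one standard deviation, so joint exchangeability would allow bounded size. Under the per-stream assumptions, every valid procedure has worst-case size at least of order $K/\log K$.

### 1.1 Prior work on confidence sets for $T$

The closest work is Saha and Ramdas (2026). We adopt its coverage criterion, its use of the survival probability of the detector, and its division into lower and upper sets. Its size results are upper bounds for one stream. Saha and Ramdas (2025) treat prespecified, disjoint pre- and post-change classes.

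Offline, Hore and Ramdas (2026a, 2026b) give distribution-free sets for one stream. The second paper attains the inverse squared signal-to-noise rate and matches a lower bound in order. For several streams, Hore and Ramdas (2026c) and Yu et al. (2026) construct confidence sets for the stream that changes first.

Multi-stream *detection* is studied by Xie and Siegmund (2013) and Chan (2017) for independent streams. Dandapanthula and Ramdas (2025) allow dependence, provided each stream's evidence stays valid in the joint filtration. We know of no earlier bound on localization size in the model studied here.

### 1.2 Combining evidence under arbitrary dependence

Averaging e-values is valid under any dependence (Vovk and Wang, 2021). Couplings with prescribed marginals are a standard way to show the limits of such merging (Vovk, Wang and Wang, 2022). Here we optimize over all procedures based on the raw data, and one test must serve against every location of the change.

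Our construction uses soft-rank e-values (Wang and Ramdas, 2022) and the randomized Markov inequality (Ramdas and Manole, 2023). Its analysis uses the truncation familiar from the random energy model (Ben Arous et al., 2005). The lower bound uses Pratt's (1961) identity between size and false coverage, and a martingale version of an inequality of Modica and Mortola (1977). The scale $1/\log K$ also governs the fastest of $K$ diffusions (Weiss et al., 1983).

### 1.3 Contributions

- **Coverage.** We give one- and two-sided sets that satisfy (2) under any dependence between streams and between segments (Theorem 1).
- **The exact minimax size.** For weak changes and any fixed $\alpha$, we find the optimal one- and two-sided constants in closed form (Theorem 2).
- **A finite-sample lower bound.** Its one-sided form holds for every detector. For bounded likelihood ratios, it gives a floor that no number of streams can break (Theorem 3).
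- **Sparse changes.** For fixed distributions and $K^\beta$ affected streams, we find the optimal multiple of $\log K$ and attain it without tuning (Theorem 4).

Section 2 describes the method. Sections 3 and 4 give the size results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Method

### 2.1 Problem setup

**Assumption 1.** Within each stream $j$, both $(X_i^j)_{i<T}$ and $(X_i^j)_{i\ge T}$ are exchangeable.

Let $\mathcal M_T$ be the class of all joint laws with this property. The detector is a stopping time for the joint filtration. Detectors and confidence sets may use independent external randomness. We call $\mathcal C$ *valid* if

$$P(t\notin\mathcal C,\ \tau\ge t)\le\alpha P(\tau\ge t)\qquad\text{for all }t\ge2,\ P\in\mathcal M_t.$$

The method needs numbers $0\le\hat r_t\le\inf_{P\in\mathcal M_t}P(\tau\ge t)$. We say the detector has *false alarm probability at most $\zeta$* if $P(\tau<t)\le\zeta$ for all $t$ and $P\in\mathcal M_t$. In that case we take $\hat r_t=1-\zeta$.

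### 2.2 Lower, upper and two-sided confidence sets

A conformal martingale for one stream need not remain a martingale when the others are observed. Ville's inequality therefore does not apply to an average of such martingales, and we use statistics of fixed length instead.

A *bet* of length $L$ is a nonnegative, possibly randomized, function $e(y_1,\dots,y_L)$ with expectation one under every exchangeable law. Randomization is independent across streams. Fix a forward and a backward family of bets. Each family is countable and has weights $\pi_e\ge0$ summing to at most one. Put

$$E_t^{low}=\sum_{\substack{e\text{ forward}\\ \text{length}\,\le\,\tau-t+1}}\frac{\pi_e}K\sum_{j=1}^Ke(X^j_t,X^j_{t+1},\dots),\qquad E_t^{up}=\sum_{\substack{e\text{ backward}\\ \text{length}\,\le\, t-1}}\frac{\pi_e}K\sum_{j=1}^Ke(X^j_{t-1},X^j_{t-2},\dots).$$

With one independent $U\sim\mathrm{Uniform}(0,1)$, define

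$$\mathcal C^\alpha_{low}=\{2\le t\le\tau:\alpha\hat r_tE_t^{low}<U\},\qquad \mathcal C^\alpha_{up}=\{2\le t\le\tau:\alpha\hat r_tE_t^{up}<1-U\},$$

and $\mathcal C_{two}=\mathcal C_{low}^{\alpha/2}\cap\mathcal C_{up}^{\alpha/2}$.

**Theorem 1.** *For every detector and all families of bets, the sets $\mathcal C^\alpha_{low}$, $\mathcal C^\alpha_{up}$ and $\mathcal C_{two}$ are valid.*

### 2.3 Choice of bets

Our bets compare the first $w$ terms with reference terms placed after position $a\ge w$.

A *soft-rank bet* has a block size $N\ge2$ and positive functions $g_1,\dots,g_w$. With $B_i=\{i\}\cup\{a+(i-1)(N-1)+1,\dots,a+i(N-1)\}$, it is

$$e(y)=\prod_{i=1}^w\frac{g_i(y_i)}{N^{-1}\sum_{l\in B_i}g_i(y_l)}.$$

A *sign bet* has a real-valued score and a stake $\theta\in[0,1]$. It is $e(y)=\prod_{i\le w}(1+\theta Y_i)$. Here $Y_i=1$ if $y_i$ has a larger score than $y_{a+i}$, and $Y_i=-1$ if it has a smaller one. Ties are broken by fair coins.

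In both cases, averaging over the coins and over permutations within the disjoint blocks or pairs gives exactly one. So both are bets.

## 3 The optimal size for weak changes

### 3.1 The sharp constants

We evaluate size under the law $Q_{T,\mathcal S}$ given by (1) with all observations independent. Throughout, $|\mathcal S|=s$, and $\bar Q_T$ is the average of $Q_{T,\mathcal S}$ over such sets. Limits are taken along a sequence of problems with $\alpha\in(0,1)$ fixed and $H\le T\le2H$.

Like Saha and Ramdas (2026), we condition on a window for the alarm, here $A_T=\{T+m\le\tau<2T\}$. Define

$$\mathcal R_{low}(\mathcal C)=\max_{T,\mathcal S}\mathbb E_{T,\mathcal S}\big(|\mathcal C\cap[T-1]|\,\big|\,A_T\big),\qquad\mathcal R(\mathcal C)=\max_{T,\mathcal S}\mathbb E_{T,\mathcal S}\big(|\mathcal C|\,\big|\,A_T\big).$$

**Assumption 2.** $H\to\infty$, the detector has false alarm probability at most $\zeta\to0$, and $\min_{T,\mathcal S}Q_{T,\mathcal S}(A_T)\to1$.

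**Assumption 3.** $F_0$ and $h$ are fixed. Under $F_0$, the function $h$ has mean zero and variance one, and $\psi(\theta)=\log\mathbb E_{F_0}e^{\theta h}$ is finite near zero. Moreover $dF_1=e^{\sigma h-\psi(\sigma)}dF_0$ with $\sigma>0$, and

$$K\to\infty,\qquad\sigma\log K\to0,\qquad s/K\to\varepsilon\in(0,1].$$

A change from $N(0,1)$ to $N(\sigma,1)$ is an example. Write $\ell=1/(\sigma^2\log K)$, which tends to infinity. To a pair $(\alpha,\varepsilon)$ associate

$$c=1-\alpha+\alpha\varepsilon,\qquad b=\log\frac c{\alpha\varepsilon},\qquad J=\int_0^b\sqrt{1-e^{-v}}\,dv,\qquad V(\alpha,\varepsilon)=\frac{cJ^2}2.\tag{3}$$

The substitution $v=2\log\cosh y$ gives $J=2(\operatorname{artanh}u-u)$, where $u=\sqrt{(1-\alpha)/c}$.

**Theorem 2.** *There is a constant $C_h$, depending only on the law of $h$, for which the following holds. Under Assumptions 2 and 3, if*

$$m\ge\frac{C_h\log^2H}{\sigma^2\log(KH)},\tag{4}$$

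*then*

$$\inf_{\mathcal C\ \mathrm{valid}}\mathcal R_{low}(\mathcal C)\sim\frac{V(\alpha,\varepsilon)}{\sigma^2\log K},\qquad\inf_{\mathcal C\ \mathrm{valid}}\mathcal R(\mathcal C)\sim\frac{2V(\alpha,\varepsilon/2)}{\sigma^2\log K}.$$

*The sets $\mathcal C^\alpha_{low}$ and $\mathcal C_{two}$, with the bets of Section 3.2, come arbitrarily close to these constants.*

For $\alpha=0.05$ and $\varepsilon=1$, the two constants are about $2.90$ and $9.15$.

*Remark 1.* The infima include procedures tailored to the detector and to $F_0,F_1,s$. When $s=K$, the laws used in the lower bound give every stream an i.i.d. $F_0$ segment followed by an i.i.d. $F_1$ segment. In that case unknown dependence accounts for the whole size, and distribution-free coverage costs nothing further.

*Remark 2.* The two-sided lower bound uses only the law of each single stream under $Q_{T,\mathcal S}$. Thus no dependence in the data is asymptotically more favourable than independence.

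The right side of (4) is at most $C_h\sigma^{-2}\log H$, so the required delay is logarithmic in the changepoint. The conditions on the detector can be met.

**Proposition 1.** *Suppose $H\to\infty$ and $H\ge2m$. In the setting of Theorem 2, and in that of Theorem 4 below, there is a detector satisfying Assumption 2.*

### 3.2 The optimal bets

Compute (3) from $(\alpha,\varepsilon)$ for the lower set, and from $(\alpha,\varepsilon/2)$ for the two-sided set. Define

$$f(x)=b-2\log\cosh\frac{(x_0-x)_+}J,\qquad x_0=J\operatorname{arcosh}(e^{b/2}).$$

Then $f(0)=0$ and $1-e^{f-b}=(Jf'/2)^2=\tanh^2((x_0-x)_+/J)$. Integration gives

$$\frac12\int_0^\infty f'^2=1,\qquad\int_0^\infty(1-e^{f-b})=\frac{J^2}2.\tag{5}$$

Fix a large integer $d$ and let $\bar\ell=\lceil\ell\rceil$. Use the score $\tilde h=-h$ forward and $\tilde h=h$ backward. Each family consists of the following bets.

- One soft-rank bet of weight $1-d^{-2}$. It has $w=\lfloor x_0\ell\rfloor$, $a=d\bar\ell$, $N=d^2$ and $g_i=e^{\theta_i\tilde h}$, where $\theta_i=(\sigma\log K)f'(i/\ell)$.
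- For each $i\ge d$, a sign bet of weight $i^{-3}$. It has $a=(i+1)\bar\ell$, and its window and stake are those of Lemma 4 with $x=4\log i$.

These bets depend on $h,\sigma,s,K$ but not on $T$ or $\mathcal S$. Coverage holds even if this tuning is wrong.

The stakes $\theta_i$ exceed the log-optimal stake $\sigma$ by a factor of order $\log K$, so almost every stream loses its bet. Informally, the average is carried by rare streams whose log-likelihood ratio follows the path $f$. Such streams occur when $\frac12\int f'^2<1$. They exclude a candidate at distance $x\ell$ from the lower set with probability about $\alpha(1-\varepsilon+\varepsilon e^{f(x)})$. Our $f$ minimizes the resulting size.

### 3.3 A finite-sample lower bound

The lower bounds in Theorem 2 come from the next result, which needs neither Assumption 2 nor Assumption 3. Let $F_0\ne F_1$ be mutually absolutely continuous, and put

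$$Z=\log\frac{dF_0}{dF_1},\qquad\Lambda(\theta)=\log\mathbb E_{F_0}e^{\theta Z}=\theta D_{1+\theta}(F_0\|F_1),$$

where $D_{1+\theta}$ is the Rényi divergence.

**Theorem 3.** *Fix $\lambda>0$ and $\eta\in(0,1)$. Let $\vartheta:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\vartheta(0)=0$ and*

$$\Lambda(\vartheta(v))\le(1-e^{-v})/\lambda\qquad\text{for all }v\ge0.\tag{6}$$

*Compute $c,b$ from $(\alpha,s/K)$, and set*

$$W=\lambda\left(\int_0^b\vartheta-\log\frac{s\lceil(b+1)/\eta\rceil}\eta\right),\qquad n=\lfloor W+\lambda\vartheta(b)\rfloor-1.$$

*Take any detector, any valid $\mathcal C$, and any $t\ge2$ with $\bar Q_t(\tau\ge t)>0$.*

*(a) If $W>0$ and $n\ge1$, then*

$$\sum_{k=1}^n\bar Q_{t+k}(t\in\mathcal C\mid\tau\ge t)\ge cW-3\eta(n+2)-2.$$

*(b) Suppose that the false alarm probability is at most $\zeta<1-\alpha$, and that (6) also holds with $F_0$ and $F_1$ exchanged. Compute $c,b,W,n$ from $(\alpha+\zeta,s/(2K))$ instead. If $W>0$ and $1\le n\le t-2$, then*

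$$\sum_{0<|T-t|\le n}\bar Q_T(t\in\mathcal C)\ge2\{cW-3\eta(n+2)-2\}.$$

*(c) If $Z\le\Delta$, then with $c,b$ as in (a),*

$$\sum_{k\ge1}\bar Q_{t+k}(t\in\mathcal C\mid\tau\ge t)\ge c\sum_{k\ge1}(1-e^{k\Delta-b})_+.$$

Summing over $t$ turns these inequalities into bounds on expected size. For bounded $h$ and fixed $s/K$, part (c) gives a floor of order $1/\sigma$ for every $K$. So the restriction on $\sigma\log K$ in Theorem 2 cannot simply be removed.

The proof places the laws with changepoints near $t$ inside a single law in $\mathcal M_t$, as mixture components. This is possible as long as no individual stream has a large sum of likelihood ratios. That sum must be bounded in $s$ streams at once, and the union bound produces the term $\log s$.

## 4 Fixed distributions without tuning

Now fix $F_0\ne F_1$, with all Rényi divergences finite in both directions. Let $s=\lceil K^\beta\rceil$ with $0<\beta<1$. Assume that the $\sigma$-field of $\mathcal X$ is generated by a countable algebra. List the positive rational-valued simple functions over this algebra as $g^{(1)},g^{(2)},\dots$.

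For $K\ge3$, give weight $1-1/\log K$ to the constant bet $e\equiv1$. For all $a\ge w\ge1$, $N\ge2$ and $i\le K$, give weight $(awNi)^{-2}/(3\log K)$ to the soft-rank bet with $g_1=\dots=g_w=g^{(i)}$. The weights sum to less than one. This family does not depend on $F_0$, $F_1$ or $\beta$.

**Theorem 4.** *Suppose that Assumption 2 holds, $K\to\infty$, and $m/\log(KH)\to\infty$. Then*

$$\inf_{\mathcal C\ \mathrm{valid}}\mathcal R_{low}(\mathcal C)\sim\mathcal R_{low}(\mathcal C^\alpha_{low})\sim(1-\alpha)\,\kappa\log K,\qquad\kappa=\sup_{\theta>0}\frac{1-\beta-\beta/\theta}{D_{1+\theta}(F_0\|F_1)}.$$

Thus the bounded size available for one stream is lost, although the number of affected streams tends to infinity. For a Gaussian shift by $\sigma$, we get $\kappa=2(1-\sqrt\beta)^2/\sigma^2$. This corresponds to the detection boundary of the maximum test in Donoho and Jin (2004).

## 5 Conclusion and future work

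Distribution-free post-detection localization extends to arbitrarily dependent streams. For weak, dense changes the streams improve the size by a factor of order $\log K$, and intersecting a lower and an upper set attains the optimal constant.

The constants are limits in $\log K$, and we do not claim that they are accurate for moderate $K$. Two questions remain open: the exact constant when the false alarm probability does not vanish, and the cost of not knowing $h$ and $\sigma$ in Theorem 2.

## A Omitted proofs

Besides the inequalities of Ville and Hoeffding, we use the multiplicative Chernoff bound in the following form. If $e_1,\dots,e_s\ge0$ are i.i.d. and $\mathbb E[e_1\mathbf 1\{e_1\le B\}]\ge y$, then for $\eta\in(0,1)$,

$$\mathbb P\Big(\frac1s\sum_je_j\le(1-\eta)y\Big)\le\exp\Big(-\frac{\eta^2sy}{2B}\Big).\tag{7}$$

Lemmas 1–4 are stated and proved in Section A.4.

### A.1 Omitted proofs from Section 2

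**Proof of Theorem 1.** Let $P\in\mathcal M_t$. Dropping the restriction on length can only increase $E_t^{low}$, and the resulting sum has expectation at most one. Hence

$$P(t\notin\mathcal C^\alpha_{low},\ \tau\ge t)\le P(U\le\alpha\hat r_tE_t^{low})\le\alpha\hat r_t\le\alpha P(\tau\ge t).$$

Also $\mathbb E_PE_t^{up}\le1$, which gives the same bound for the upper set. A union bound handles $\mathcal C_{two}$. ∎

### A.2 Omitted proofs from Section 3

**Proof of Theorem 2.** By (4), $m/\ell\to\infty$. Assumption 2 forces $H>m$ eventually, so also $H/\ell\to\infty$.

*Lower bounds.* Fix $\eta\in(0,1)$. Here $Z=-\sigma h+\psi(\sigma)$. Under either $F_0$ or $F_1$, we have $|\mathbb EZ|\sim\sigma^2/2$. Since $\psi''(0)=1$ and $\sigma\log K\to0$, Taylor's theorem gives, eventually,

$$\log\mathbb Ee^{\pm\theta Z}\le\tfrac12(1+\eta)\sigma^2(\theta+1)^2$$

under both laws, uniformly for $\theta$ between zero and any fixed multiple of $\log K$. So (6) holds in both directions for

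$$p=\frac{2\log K}J,\qquad\vartheta(v)=\big(p\sqrt{1-e^{-v}}-1\big)_+,\qquad\lambda=\frac2{(1+\eta)\sigma^2p^2}.$$

We have $\int_0^b\vartheta=2\log K+O(1)$ and $\log s=\log K+O(1)$. Therefore

$$W\sim\frac{J^2\ell}{2(1+\eta)},\qquad n=O(\ell),$$

where the implied constant does not depend on $\eta$.

Let $v$ be the right side of Theorem 3(a), which is eventually positive if $\eta$ is small. Use $\bar Q_{t+k}(\tau\ge t)\ge1-\zeta$ and sum over $H\le t\le2H-n$:

$$\sum_{T=H}^{2H}\mathbb E_{\bar Q_T}|\mathcal C\cap[T-n,T-1]|\ge(H-n+1)(1-\zeta)v.$$

Each count is at most $n$, so

$$\mathcal R_{low}(\mathcal C)\ge(1-n/H)(1-\zeta)v-n\max_{T,\mathcal S}Q_{T,\mathcal S}(A_T^c).\tag{8}$$

Divide by $\ell$, pass to the limit, and let $\eta\downarrow0$. This gives $V(\alpha,\varepsilon)$. Summing Theorem 3(b) over $H+n\le t\le2H-n$ gives $2V(\alpha,\varepsilon/2)$ in the same way.

*Upper bounds.* Fix $d\ge\max\{4,x_0,3/(\alpha\varepsilon)\}$. Then $\sum_{i\ge d}i^{-3}\le d^{-2}$, so the weights in Section 3.2 sum to at most one.

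Consider a candidate at distance $k=|t-T|\ge1$. Call the direction that crosses $T$ *inward*, and the other *outward*. On $A_T$ we have $k<2H$. Moreover, at least $k+m$ inward terms and $m-k$ outward terms are observed. Every bet used below fits within these lengths. We can therefore bound $Q_{T,\mathcal S}(t\in\mathcal C,A_T)$ by evaluating these bets on the unstopped data and then dropping the event $A_T$. The resulting bounds do not depend on $T$ or $\mathcal S$.

*Distant candidates.* Suppose $i\bar\ell\le k<(i+1)\bar\ell$ with $i\ge d$. In an affected stream, an inward sign that compares terms on opposite sides of $T$ has mean

$$\mu=\mathbb E\big[e^{\sigma h(X)-\psi(\sigma)}\operatorname{sgn}(h(X)-h(X'))\big]\sim\frac\sigma2\,\mathbb E|h(X)-h(X')|,$$

where $X,X'\sim F_0$ are independent. So Lemma 4 eventually applies.

The window $w_i$ of the $i$th sign bet is $O(\ell\log^2i)$. Hence $w_i\le i\bar\ell$ for all $i\ge d$, once $d$ is large enough. For $i\le2H$ we also have $\bar\ell+w_i\le m$, by (4) with a suitable $C_h$ not depending on $d$. Thus the bet has length at most $k+m$, and all its pairs straddle $T$.

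By Lemma 4, except with probability $i^{-4}$, this bet contributes at least $i^{-3}(s/K)i^4=(s/K)i$ to the inward statistic. This excludes $t$ for every $U$. Distant candidates therefore contribute at most $2\bar\ell\sum_{i\ge d}i^{-4}\le\bar\ell/d$ to the expected size.

*Nearby candidates.* Suppose $k<d\bar\ell$ and $k/\ell\to x$. The soft-rank bets have length $O(\ell)=o(m)$. Apply Lemma 3 and (7), with $B=K^{1-1/(2N)}$, separately to the affected and the unaffected streams. If $\varepsilon=1$, discard the latter. Up to $o_P(1)$, the inward statistic is at least

$$(1-1/N)\big(1-\varepsilon+\varepsilon e^{(1-1/N)f(x)}\big),$$

and the outward statistic is at least $1-1/N$.

For the lower set, put $E=E_t^{low}$ and $\varepsilon'=\varepsilon$. For the two-sided set, put $E=(E_t^{low}+E_t^{up})/2$ and $\varepsilon'=\varepsilon/2$. Given the bets, $t$ is retained with probability $(1-\alpha(1-\zeta)E)_+$. We have $0\le f\le b$ and

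$$1-\alpha(1-\varepsilon'+\varepsilon'e^f)=c(1-e^{f-b})\ge0.$$

It follows that

$$\limsup Q_{T,\mathcal S}(t\in\mathcal C,A_T)\le c(1-e^{f(x)-b})+\frac{1+b}{d^2}.$$

This holds along every subsequence on which $k/\ell$ converges, so the bound is uniform over $k<d\bar\ell$. By (5), each side contributes at most $\ell\{cJ^2/2+(1+b)/d+o(1)\}$.

Add the distant candidates and $t=T$, divide by $Q_{T,\mathcal S}(A_T)\to1$, and let $d\to\infty$. ∎

**Proof of Theorem 3.** For $\theta\ge0$,

$$\mathbb E_{F_0}e^{\theta Z}=\mathbb E_{F_1}e^{\theta Z}+\mathbb E_{F_1}[(e^Z-1)(e^{\theta Z}-1)]\ge\mathbb E_{F_1}e^{\theta Z}.$$

So (6) bounds the increments under both laws. Put $W'=\lambda\vartheta(b)$, and apply Lemma 2 with $x=\log(s\lceil(b+1)/\eta\rceil/\eta)$ to each affected stream. A union bound verifies the hypothesis of Lemma 1(a) with $R=e^{b+\eta}W'$ and $\gamma=\eta$.

Now $\alpha(s/K)e^b=c\le1$, $W+W'\le n+2$ and $e^\eta-1\le2\eta$. The resulting lower bound is therefore

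$$(c-\eta)n-ce^\eta W'\ge cW-2-\eta n-2\eta W'\ge cW-3\eta(n+2)-2.$$

This proves (a). For (b), apply Lemma 2 also to the backward sums, and use Lemma 1(b) with the same calculation.

For (c), take $n=\lfloor b/\Delta\rfloor$, $R=\sum_{k\le n}e^{k\Delta}$ and $\gamma=0$ in Lemma 1(a). If $n=0$, there is nothing to prove. ∎

**Proof of Proposition 1.** Let $E(n)$ be the forward statistic started at time 1, using the bets of length at most $n$. It is nondecreasing in $n$. Put

$$\tau_0=\inf\{n:E(n)\ge1/\zeta\},\qquad\tau=\tau_0+m.$$

Markov's inequality for $E(t-1)$ gives $P(\tau_0<t)\le\zeta$ for all $P\in\mathcal M_t$.

Now apply the argument for distant candidates with $k=T-1$. With probability tending to one, $E(T-1+m)$ is at least $(s/K)\lfloor(H-1)/\bar\ell\rfloor$ in the setting of Theorem 2, and at least $H-1$ in that of Theorem 4. Take $1/\zeta$ to be this quantity, which tends to infinity. Then $T\le\tau_0<T+m$ with probability tending to one, and this event implies $A_T$. ∎

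### A.3 Omitted proofs from Section 4

**Proof of Theorem 4.** Note that $0<\kappa<\infty$.

*Lower bound.* Let $0<\kappa'<\kappa$ and $n=\lfloor\kappa'\log K\rfloor$. By the definition of $\kappa$, there are $\theta,\iota>0$ with

$$\beta+\kappa'\Lambda(\theta)<(1-\beta-\iota)\theta.$$

Let $S_k$ be the forward sums of $Z$ in one stream. As in the proof of Theorem 3, $e^{\theta S_k-k\Lambda(\theta)}$ is a supermartingale wherever the change lies. Ville's inequality gives

$$\mathbb P\Big(\max_{k\le n}S_k>(1-\beta-\iota)\log K\Big)\le e^{n\Lambda(\theta)}K^{-(1-\beta-\iota)\theta}=o(1/s).$$

Use Lemma 1(a) with $R=nK^{1-\beta-\iota}$ and $\gamma=o(1)$. Since $(s/K)R=o(n)$, its bound is $v=(1-\alpha-o(1))n$. Also $n=o(H)$, because $H>m$. Apply (8) and let $\kappa'\uparrow\kappa$.

*Upper bound.* Fix $\kappa'>\kappa$ and put $I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$. We claim that some $\theta>0$ satisfies

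$$\kappa'I(\theta)<\beta,\qquad\kappa'\Lambda'(\theta)>1-\beta.\tag{9}$$

The function $I$ increases strictly and continuously from zero. If $\kappa'I(\theta)=\beta$ for some $\theta$, then

$$\kappa'\Lambda'(\theta)=\frac{\beta+\kappa'\Lambda(\theta)}\theta>1-\beta,$$

and a slightly smaller $\theta$ works. Otherwise any large $\theta$ works, since $\Lambda'(\theta)\ge\Lambda(\theta)/\theta\ge(1-\beta-\beta/\theta)/\kappa$.

Let $\chi=g(y_1)/(N^{-1}\sum_{l\le N}g(y_l))$ be one factor of a soft-rank bet. For i.i.d. $y_l\sim F_1$, put

$$u_1=\mathbb E[\chi Z(y_1)],\qquad u_2=\mathbb E[\chi\log\chi].$$

Clip $e^{(1+\theta)Z}$ to a large compact subinterval of $(0,\infty)$. Approximate the result in $F_1$-probability by a listed function $g$ with the same bounds, and take $N$ large. By dominated convergence, this brings $(u_1,u_2-u_1)$ arbitrarily close to $(\Lambda'(\theta),I(\theta))$. By (9), we may fix $g$, $N$ and $\iota>0$ with

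$$\kappa'(u_2-u_1+2\iota)<\beta,\qquad\kappa'(u_1-\iota)>1-\beta.\tag{10}$$

Let $w=\lceil\kappa'\log K\rceil$, and split the candidates by $k=T-t$. The constant $M$ below is fixed in the last case.

*Candidates with $k<w$.* The constant bet limits the probability of retention to $1-\alpha+o(1)$.

*Candidates with $w\le k\le M\log K$.* Use the bet with $a=k$ and these $w,N,g$. Its length is eventually at most $k+m$. On the terms that it uses, let $P$ be the i.i.d. $F_1$ law, $Q$ the law in an affected stream, and $d\tilde P=e\,dP$.

The blocks are i.i.d. under $\tilde P$. By the law of large numbers, with $\tilde P$-probability tending to one,

$$e\le B:=\exp\{w(u_2+\iota)\},\qquad\frac{dQ}{dP}\ge2y:=\exp\{w(u_1-\iota)\}.$$

Hence eventually $\mathbb E_Q[e\mathbf 1\{e\le B\}]=\mathbb E_{\tilde P}[(dQ/dP)\mathbf 1\{e\le B\}]\ge y$. By (10), both $sy/B$ and $(s/K)y$ grow like positive powers of $K$. The weight of the bet is at least a constant times $(\log K)^{-5}$. By (7), $t$ is excluded with probability tending to one, uniformly in $k$.

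*Distant candidates, with $k>M\log K$.* Choose $A$ in the generating algebra with $F_0(A)>F_1(A)$. Take $N=2$ and $g=1+q\mathbf 1_A$, with $q>0$ small and rational. For a pair straddling $T$ in an affected stream, the logarithm of the factor is bounded and has positive mean.

Use $a=k$ and window $\lceil C\log(Kk)\rceil$. For large $C$, Hoeffding's inequality shows that a given affected stream has $e\ge(Kk)^8$, except with probability $k^{-2}$. With $M=2C$, the window is eventually at most $\min(k,m)$. After weighting and dividing by $K$, the bet contributes at least $k$, which excludes $t$.

The three ranges give $\mathcal R_{low}(\mathcal C^\alpha_{low})\le(1-\alpha+o(1))\kappa'\log K$. Let $\kappa'\downarrow\kappa$. ∎

### A.4 Auxiliary lemmas

**Lemma 1.** *Fix $n\ge1$, $R>0$, and $t\ge2$ with $r=\bar Q_t(\tau\ge t)>0$. Write $\varepsilon=s/K$ and*

$$S_k^{j,+}=\sum_{i=t}^{t+k-1}Z(X_i^j),\qquad S_k^{j,-}=-\sum_{i=t-k}^{t-1}Z(X_i^j),\qquad G^\pm_{\mathcal S}=\Big\{\max_{j\in\mathcal S}\sum_{k=1}^ne^{S_k^{j,\pm}}\le R\Big\}.$$

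*Let $\mathcal C$ be valid, and put $\Gamma(\alpha,\varepsilon)=(1-\alpha+\alpha\varepsilon-\gamma)n-\alpha\varepsilon R$.*

*(a) If $Q_{T,\mathcal S}(G^+_{\mathcal S})\ge1-\gamma$ for all $T,\mathcal S$, then $\sum_{k=1}^n\bar Q_{t+k}(t\in\mathcal C\mid\tau\ge t)\ge\Gamma(\alpha,\varepsilon)$.*

*(b) Suppose also that $n\le t-2$, that the same bound holds for $G^-_{\mathcal S}$, and that the false alarm probability is at most $\zeta$. Then $\sum_{0<|T-t|\le n}\bar Q_T(t\in\mathcal C)\ge2\Gamma(\alpha+\zeta,\varepsilon/2)$.*

*Proof.* We start with a coupling fact. Let $\nu$ be a measure on a finite product whose marginals satisfy $\nu_j\le DP_j$, for probability measures $P_j$. Then some probability measure $P$ with marginals $P_j$ satisfies $\nu\le DP$. Indeed, let $\omega\le1$ be the mass of $\nu/D$, and take

$$P=\frac\nu D+(1-\omega)\bigotimes_j\frac{P_j-\nu_j/D}{1-\omega},$$

omitting the second term if $\omega=1$.

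Define the measures

$$\nu^\pm=\sum_{k=1}^n\binom Ks^{-1}\sum_{\mathcal S}Q_{t\pm k,\mathcal S}(\,\cdot\cap G^\pm_{\mathcal S}).$$

(a) Under $Q_{t+k,\mathcal S}$, the segment $(X_i^j)_{i\ge t}$ has density $e^{S_k^{j,+}}$ with respect to $F_1^\infty$ if $j\in\mathcal S$. Otherwise its law is $F_0^\infty$. Its marginal under $\nu^+$ is therefore at most

$$\varepsilon RF_1^\infty+(1-\varepsilon)nF_0^\infty.$$

This is $D=\varepsilon R+(1-\varepsilon)n$ times an exchangeable law.

Apply the coupling fact to these $K$ segments, and prepend independent $F_0$ observations at times before $t$. Under $\nu^+$, the data before $t$ factor out in the same way. We obtain $P\in\mathcal M_t$ with $\nu^+\le DP$ and $P(\tau\ge t)=r$. Validity gives

$$\nu^+(t\notin\mathcal C,\ \tau\ge t)\le\alpha rD.$$

The event $G^+_{\mathcal S}$ is independent of $\{\tau\ge t\}$, so $\nu^+(\tau\ge t)\ge rn(1-\gamma)$. Subtracting and dividing by $r$ gives the lower bound $n(1-\gamma)-\alpha D=\Gamma(\alpha,\varepsilon)$.

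(b) Let $\nu=\nu^++\nu^-$ and $D=\varepsilon R+(2-\varepsilon)n$. Under $Q_{t-k,\mathcal S}$, the segment $(X_i^j)_{i<t}$ of an affected stream has density $e^{S_k^{j,-}}$ with respect to $F_0^{t-1}$. So the marginals of $\nu$ on the two segments of stream $j$ are at most

$$DF_0^{t-1}\qquad\text{and}\qquad\varepsilon(R+n)F_1^\infty+2(1-\varepsilon)nF_0^\infty.$$

Each is $D$ times an exchangeable law. The coupling fact, applied to the $2K$ segments, gives $P\in\mathcal M_t$ with $\nu\le DP$. Since $P(t\notin\mathcal C)\le\alpha+\zeta$,

$$\nu(t\in\mathcal C)\ge2n(1-\gamma)-(\alpha+\zeta)D=2\Gamma(\alpha+\zeta,\varepsilon/2).\qquad∎$$

**Lemma 2.** *Let $b,\lambda,\eta,x>0$, and let $\vartheta\ge0$ be nondecreasing with $\vartheta(0)=0$. Put $W(z)=\lambda(\int_0^z\vartheta-x)$ and $W'=\lambda\vartheta(b)$, and suppose $n+1\le W(b)+W'$. Let $Z_1,\dots,Z_n$ be independent, with partial sums $S_k$, and suppose*

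$$\log\mathbb Ee^{\vartheta(v)Z_i}\le(1-e^{-v})/\lambda\qquad\text{for all }v\ge0.$$

*Then $\sum_{k=1}^ne^{S_k}\le e^{b+\eta}W'$, except with probability at most $\lceil(b+1)/\eta\rceil e^{-x}$.*

*Proof.* Extend $\vartheta$ by zero to negative arguments. For each level $u$ in the grid $\{\eta,2\eta,\dots,\lceil(b+1)/\eta\rceil\eta\}$, the process

$$\exp\sum_{i=1}^k\Big\{\vartheta(u-S_{i-1})Z_i-\frac{(1-e^{S_{i-1}-u})_+}\lambda\Big\}$$

is a supermartingale started at one. By Ville's inequality, all these processes stay below $e^x$, except with the stated probability. We work on this event.

The function $\Theta_u(z)=\int_0^z\vartheta(u-y)\,dy$ is concave, so

$$\Theta_u(S_i)-\Theta_u(S_{i-1})\le\vartheta(u-S_{i-1})Z_i.$$

Sum up to a time at which $S^*=\max_{0\le k\le n}S_k$ is attained. For every level $u$, this gives

$$\sum_{i=0}^{n-1}(1-e^{S_i-u})_+\ge\lambda(\Theta_u(S^*)-x).\tag{11}$$

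Suppose that $S^*$ reached the top level $u\ge b+1$. Then (11) would give $n\ge W(u)\ge W(b)+W'\ge n+1$, which is impossible. So some level satisfies $S^*\le u\le S^*+\eta$.

For that level, $\Theta_u(S^*)=\int_{u-S^*}^u\vartheta\ge\int_0^{S^*}\vartheta$. By (11) and the convexity of $W$,

$$n+1-e^{-u}\sum_{i=0}^ne^{S_i}\ge W(S^*)\ge W(b)+W'(S^*-b).$$

With $y=S^*-b$, we conclude that

$$\sum_{i=0}^ne^{S_i}\le e^uW'(1-y)\le e^{b+\eta}W'e^y(1-y)\le e^{b+\eta}W'.\qquad∎$$

**Lemma 3.** *Under Assumption 3, let $e$ be the soft-rank bet of Section 3.2, with $d$ fixed. Let $G_\rho$ be the law proportional to $e^{\rho\tilde h}F_0$. Under $Q$, let the terms be independent, the first $k\le a$ with law $G_{\rho+\sigma}$ and the rest with law $G_\rho$, where $|\rho|\le\sigma$. If $k/\ell\to x$, then*

$$\liminf\mathbb E_Q\big[e\,\mathbf 1\{e\le K^{1-1/(2N)}\}\big]\ge e^{(1-1/N)f(x)}.$$

An affected stream read inward has this form, with $\rho=-\sigma$ forward and $\rho=0$ backward. The other sequences in the proof of Theorem 2 have this form with $k=0$.

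*Proof.* On the $Nw$ terms used by $e$, let $P$ be the i.i.d. $F_0$ law and let $d\tilde P=e\,dP$. The blocks are independent under $\tilde P$. Each factor of $e$ averages to one over permutations of its block. So symmetric functions of a block have the same law under $\tilde P$ and $P$.

Consider a block with stake $\theta$ and scores $\xi_1,\dots,\xi_N$, where $\xi_1$ belongs to the leading term. Its log-factor is

$$\phi=\theta\xi_1-\log\Big(N^{-1}\sum_le^{\theta\xi_l}\Big).$$

We have $e^\phi\le N$ and $|\phi|\le2\theta\max_l|\xi_l|$. Also $\phi/\theta\to\xi_1-\bar\xi$ as $\theta\downarrow0$. Dominated convergence gives

$$\mathbb E_{\tilde P}\xi_1=\mathbb E_P[(e^\phi-1)\xi_1]=\theta\,(1-1/N+o(1)),$$

$$\mathbb E_{\tilde P}\phi=\mathbb E_P[\phi e^\phi-e^\phi+1]=\tfrac12\theta^2(1-1/N+o(1)).$$

Moreover $\operatorname{Var}_{\tilde P}\xi_1\le N$ and $\operatorname{Var}_{\tilde P}\phi=O(\theta^2)$.

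Now $\max_i\theta_i=O(\sigma\log K)\to0$, and (5) gives $\frac12\sum_i\theta_i^2\sim\log K$. Under $\tilde P$, the variable $\log e$ therefore has mean $(1-1/N+o(1))\log K$ and variance $O(\log K)$. Hence $\tilde P(e\le K^{1-1/(2N)})\to1$.

Next,

$$\log\frac{dQ}{dP}=\rho\sum_{i\le w}\sum_{l\in B_i}\tilde h(y_l)+\sigma\sum_{i\le k\wedge w}\tilde h(y_i)+O(Nw\sigma^2),$$

and $w\sigma^2=O(1/\log K)$. The first term is symmetric in each block, so under $\tilde P$ it has mean zero and variance $\rho^2Nw\to0$. The second has variance at most $Nw\sigma^2\to0$, and its mean is

$$(1-1/N+o(1))\,\frac1\ell\sum_{i\le k\wedge w}f'(i/\ell)\to(1-1/N)f(x).$$

Thus $dQ/dP\to e^{(1-1/N)f(x)}$ in $\tilde P$-probability. The claim follows from the identity $\mathbb E_Q[e\mathbf 1_A]=\mathbb E_{\tilde P}[(dQ/dP)\mathbf 1_A]$. ∎

**Lemma 4.** *Let $L=\log s\ge23$, $0<\mu\le1/L$ and $x\ge1$. Put*

$$w=\Big\lceil\frac{2^{18}x^2}{\mu^2(x+L)}\Big\rceil,\qquad\theta=\begin{cases}\mu/2,&w\mu^2\ge L/32,\\\sqrt{L/(2w)},&\text{otherwise.}\end{cases}$$

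*Let the $Y_i^j$ be independent signs with mean $\mu$, and let $e_j=\prod_{i\le w}(1+\theta Y_i^j)$. Then $\theta\le1$, and $s^{-1}\sum_{j\le s}e_j\ge e^x$ with probability at least $1-e^{-x}$.*

*Proof.* We have $w\ge2^{18}L^2/(1+L)\ge L$, so $\theta\le1$. Write $v=w\mu^2$, and let $S$ be the sum of the signs in one stream. We use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

*Case 1: $v\ge L/32$.* Then $v\ge64x$. Otherwise we would have $L<2048x$, and hence $v\ge2^{18}x/2049>64x$.

By Hoeffding's inequality, $S\ge3w\mu/4$ except with probability $e^{-v/32}$. On this event, $\log e_j\ge\theta S-\theta^2w\ge v/8$. By Markov's inequality, at least half of the streams satisfy this bound, except with probability $2e^{-v/32}\le e^{-x}$. The average is then at least $e^{v/8}/2\ge e^x$.

*Case 2: $v<L/32$.* Then $\theta>4\mu$. Also $x\le L$, since otherwise $v\ge2^{17}x>L$. Hence $vL\ge2^{17}x^2$.

Let $P$, $Q$ and $\tilde P$ make the signs of one stream i.i.d. with means $0$, $\mu$ and $\theta$, so that $d\tilde P=e_1\,dP$. By Hoeffding's inequality, the event $G=\{w\theta/2\le S\le3w\theta/2\}$ has $\tilde P(G)\ge1-2e^{-L/16}\ge1/2$. On $G$,

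$$e_1\le e^{\theta S}\le s^{3/4},\qquad\log\frac{dQ}{dP}\ge\mu S-\mu^2w\ge\frac{\mu w\theta}4=\sqrt{\frac{vL}{32}}\ge64x.$$

Therefore $\mathbb E_Q[e_1\mathbf 1\{e_1\le s^{3/4}\}]\ge e^{64x}/2\ge8e^x$. By (7) with $\eta=1/2$, the average exceeds $4e^x$, except with probability $\exp(-s^{1/4}e^x)\le e^{-x}$. ∎
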